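# Multi-Term Monoidal Cuts and Recursive Mixed-Integer Rounding for Bounded Integer Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 1990, Nemhauser and Wolsey proved that recursive mixed-integer rounding generates all valid inequalities of a mixed 0-1 program. This can fail as soon as two integer variables take three values. Mixed-integer rounding corresponds to monoidal cuts with two terms, and this article determines what the recursion gains from more terms. For rational polytopes whose $p$ integer variables range over $\{0,1,2\}$, we show that $p$ rounds yield the mixed-integer hull, with each cut generated from at most $p+1$ distinct inequalities. For the range $\{0,1,2,3\}$, the recursion can fail. Moreover, for this range and $p\ge 7$, every finite method based on disjunctions of convex sets over the original integer variables needs at least $2^{p-1}$ terms in the worst case. We also characterize, for rational polytopes, the inequalities that have a finite derivation. The criterion is that certain lattice polytopes have empty Fine interior.

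## 1 Introduction

Let $V=\{1,\dots,n\}$ be partitioned into $I$ and $J$, let $p:=|I|\ge 1$, and let $P\subseteq\mathbb{R}^V_+$ be a rational polytope. We are interested in describing the mixed-integer hull

$$P_I:=\operatorname{conv}\{x\in P : x_I\in\mathbb{Z}^I\}$$

by finitely many cutting planes in the original variables.

If the integer variables are binary, recursive mixed-integer rounding (MIR) achieves this, see Nemhauser and Wolsey [18]. Cook et al. [7] showed that it fails for

$$0\le s\le \min\{x_1,\ x_2,\ 2-x_1-x_2\},\qquad x_1,x_2\in\mathbb{Z},\tag{1}$$

where the valid inequality $s\le 0$ is never reached. The integer variables of (1) are *ternary*, i.e., they range over $\{0,1,2\}$.

Fischer and Pfetsch [15] strengthened the rounding step of Nemhauser and Wolsey, which combines two inequalities, to a generalized MIR (GMIR) inequality. They identified it with the two-term case of the monoidal cuts of Balas and Jeroslow [3] and asked for an extension to more terms. We give such an extension: monoidal cuts with $k$ terms correspond to a rounding step that combines $k$ inequalities. This leads to the question studied here. *For which ranges of the integer variables does the theorem of Nemhauser and Wolsey hold if the recursion may use monoidal cuts with any number of terms?* As in their procedure, each cut is generated from inequalities that are valid for the current relaxation, and no further disjunctions are supplied.

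The answer is that one more value is gained. Our main result shows that $p$ rounds yield $P_I$ if all integer variables are ternary, and this number of rounds is best possible. In contrast, two ternary variables and one variable with four values can already prevent finite convergence. More precisely, the recursion succeeds for all rational polytopes with given ranges if and only if no integer variable has more than three values or at most two are non-binary.

This threshold persists for general disjunctions over the integer variables. For binary variables, two terms are enough. We prove that exactly $p+1$ terms are needed for ternary variables, a number that the monoidal cuts attain. For variables with four values and $p\ge7$, at least $2^{p-1}$ terms are needed.

Finite convergence for general integer variables has received much attention. Owen and Mehrotra [19] showed convergence in the limit for variable disjunctions. Finite procedures have been obtained from branching trees (Chen et al. [6]), integral lattice-free polyhedra (Del Pia and Weismantel [11]), and multi-branch splits (Dash et al. [9]). All of them allow exponentially many terms. Alternatively, one can introduce auxiliary binary variables, see Aprile et al. [1]. Closest to our work are Jörg [16] and Del Pia [10]. Jörg proved that $2^p$ terms always suffice and that $2^{p-1}+2$ can be necessary, using variables whose ranges grow linearly in $p$. Both authors gave criteria for finite convergence in terms of lattice-free sets, and Section 4 follows their method. Monoidal strengthening with many terms was studied by Dey and Wolsey [13] for lattice-free sets and by Kazachkov and Balas [17] computationally. We are not aware of earlier work on its recursive use, on the ternary threshold, or on the Fine interior in cutting plane theory.

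Section 2 develops the rounding form of monoidal cuts, and Section 3 treats ternary variables. In Section 4, we characterize the inequalities with a finite derivation and classify the variable ranges. Section 5 contains the bounds on the number of terms.

## 2 Monoidal Cuts and Multi-Row Rounding

Let $D$ be a set of size $k\ge1$ and $M:=\{m\in\mathbb{Z}^D:\sum_{j\in D}m_j\ge0\}$. We begin by recalling the monoidal cut.

**Theorem 2.1** (Balas and Jeroslow [3])**.** *Let $d_{j0},u_j>0$ for $j\in D$. Suppose that $x\in\mathbb{Z}^I_+\times\mathbb{R}^J_+$ satisfies $d_{j0}-d_j^\top x\le u_j$ for all $j\in D$, and $d_j^\top x\ge d_{j0}$ for some $j\in D$. Then $\bar\delta^\top x\ge1$, where*

$$\bar\delta_\nu:=\min_{m\in M}\max_{j\in D}\frac{d_{j\nu}+u_jm_j}{d_{j0}}\quad(\nu\in I),\qquad \bar\delta_\nu:=\max_{j\in D}\frac{d_{j\nu}}{d_{j0}}\quad(\nu\in J).$$

For $w\in\mathbb{R}^D_{>0}$ and $a\in\mathbb{R}^D$, define

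$$G_w(a):=\max_{m\in M}\ \min_{j\in D}\,(a_j-w_jm_j)=\max\Big\{t\in\mathbb{R}:\sum_{j\in D}\Big\lfloor\frac{a_j-t}{w_j}\Big\rfloor\ge0\Big\}.\tag{2}$$

The two expressions agree because $a_j-w_jm_j\ge t$ means $m_j\le\lfloor(a_j-t)/w_j\rfloor$. The maximum exists, since the set on the right is nonempty, closed, and bounded from above.

**Lemma 2.2.** *We have*

$$G_w(a)=\min\Big\{\max_{j\in D}\,(a_j-w_j\kappa_j):\kappa\in\mathbb{Z}^D,\ \sum_{j\in D}\kappa_j\le k-1\Big\}.\tag{3}$$

*In particular, $G_w(a)=t$ if $a_j=t+w_jm_j$ for all $j\in D$, where $m\in\mathbb{Z}^D$ and $0\le\sum_jm_j\le k-1$.*

*Proof.* If $m\in M$ and $\sum_j\kappa_j\le k-1$, then $m_j\ge\kappa_j$ for some $j$. This gives "$\le$". Conversely, put $\kappa_j:=\lceil(a_j-G_w(a))/w_j\rceil$, so that $a_j-w_j\kappa_j\le G_w(a)$. For $t$ slightly larger than $G_w(a)$, the sum in (2) equals $\sum_j(\kappa_j-1)$ and is negative. Hence, $\kappa$ is feasible in (3). For the last assertion, use $m$ in both (2) and (3). □

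We call an affine function on $\mathbb{R}^I$ *integral* if its coefficients and its constant term are integers. A *pigeonhole family* is a family $(\ell_j)_{j\in D}$ of integral functions, with repetitions allowed, whose sum is a constant smaller than $k$. At every point of $\mathbb{Z}^I$, some member of such a family is nonpositive.

**Lemma 2.3.** *Let $w\in\mathbb{R}^D_{>0}$, and consider the rows $\sum_{\nu\in V}\alpha^j_\nu x_\nu\le\beta^j$, $j\in D$, with columns $\alpha_\nu,\beta\in\mathbb{R}^D$. The $k$-row GMIR inequality*

$$\sum_{\nu\in I}G_w(\alpha_\nu)\,x_\nu+\sum_{\nu\in J}\min_{j\in D}\alpha^j_\nu\;x_\nu\le G_w(\beta)\tag{4}$$

*holds for all $x\in\mathbb{Z}^I_+\times\mathbb{R}^J_+$ that satisfy the rows. More precisely, write (4) as $f(x)\le0$. Then there is a pigeonhole family $(\ell_j)_{j\in D}$ such that every $x\in\mathbb{R}^V_+$ satisfying the rows also satisfies*

$$f(x)\le w_j\,\ell_j(x_I)\qquad\forall\,j\in D.\tag{5}$$

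*Proof.* For $\nu\in I$, let $m^\nu$ attain the maximum in (2) for $\alpha_\nu$. After decreasing an entry, we may assume that $\sum_jm^\nu_j=0$. Let $\kappa$ attain the minimum in (3) for $\beta$, and define

$$\ell_j(z):=\kappa_j-\sum_{\nu\in I}m^\nu_jz_\nu.\tag{6}$$

These functions sum to $\sum_j\kappa_j\le k-1$. Since $x\ge0$, the left hand side of (4) is at most

$$\sum_{\nu\in V}\alpha^j_\nu x_\nu-w_j\sum_{\nu\in I}m^\nu_jx_\nu\le\beta^j-w_j\kappa_j+w_j\ell_j(x_I)\le G_w(\beta)+w_j\ell_j(x_I).$$

This proves (5), and validity follows. □

For $k=2$, let $g_0$ be the fractional part of $\beta^2-\beta^1$, assume $g_0>0$, and take $w=(1-g_0,g_0)$. With $\Delta:=a_2-a_1$, the maximum in (2) is attained at $m=(-q,q)$ for some $q\in\{\lfloor\Delta\rfloor,\lfloor\Delta\rfloor+1\}$. Thus,

$$G_w(a)=a_1+(1-g_0)\lfloor\Delta\rfloor+\max\{0,\ \Delta-\lfloor\Delta\rfloor-g_0\},$$

and (4), divided by $1-g_0$, is the GMIR inequality of [15]. The equivalence proved there extends as follows.

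**Theorem 2.4.** *Every cut of Theorem 2.1 is a $k$-row GMIR inequality of the big-M formulation of its disjunction. Conversely, every $k$-row GMIR inequality is a cut of Theorem 2.1, where constants are represented by an integer variable fixed to one.*

*Proof.* Fix $i\in D$. The big-M formulation is $d_{j0}-d_j^\top x\le u_j(1-y_j)$, $j\in D$, with binary variables $y_j$ that sum to one. Eliminate $y_i$ and put $w_j:=u_j/d_{j0}$ to obtain the rows

$$-\frac{d_i^\top x}{d_{i0}}-w_i\sum_{j\ne i}y_j\le-1,\qquad-\frac{d_j^\top x}{d_{j0}}+w_jy_j\le w_j-1\quad(j\ne i).$$

In (4), the coefficient of $x_\nu$ is $-\bar\delta_\nu$ by definition. By Lemma 2.2, each $y_j$ has coefficient $0$ and the right hand side is $-1$.

Conversely, let rows and $w$ be given, and let $x_*$ be an integer variable fixed to one. Put $\epsilon_i:=0$ and $\epsilon_j:=1$ for $j\ne i$. The disjunction

$$\bigvee_{j\in D}\Big(-\sum_{\nu\in V}\alpha^j_\nu x_\nu+(1+\beta^j-w_j\epsilon_j)\,x_*\ge1\Big)$$

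holds because its term $i$ is row $i$. Moreover, row $j$ shows that $u_j:=w_j$ is a valid bound. For $\nu\in V$, Theorem 2.1 yields the negatives of the coefficients in (4). Substituting $\kappa=\epsilon-m$ in (3) shows that $x_*$ has coefficient $1+G_w(\beta)$. Hence, the cut is (4). □

From now on, a *monoidal cut of $P$* is an inequality (4) generated from any number of rows that are valid for $P$. A *round* adds finitely many rational monoidal cuts of the current polytope. An inequality is *derivable* if it is valid after finitely many suitable rounds. A monoidal cut of a polytope is also one of every smaller polytope, so finitely many derivations can be carried out in parallel.

We need a standard fact on multipliers.

**Lemma 2.5.** *Let $Q$ be a rational polytope, and let $f,g,g_1,\dots,g_r$ be rational affine functions.*

*(i) If $f\le0$ on $Q\cap\{g\le0\}$, then $f\le\lambda g$ on $Q$ for some rational $\lambda\ge0$.*

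*(ii) If $f\le0$ on $Q\cap\{g_1=\dots=g_r=0\}$, then $f\le\sum_i\lambda_ig_i$ on $Q$ for some $\lambda\in\mathbb{Q}^r$.*

*Proof.* If the intersection is nonempty, this is LP duality. Otherwise, $g$ in case (i), or by separation some rational linear combination of the $g_i$ in case (ii), is positive on $Q$. A large multiple of it works, since $Q$ is compact. □

The *violation set* of an affine inequality $f\le0$ is

$$C(f,P):=\{x_I:x\in P,\ f(x)>0\}.$$

By (5), every monoidal cut has a pigeonhole family whose members are positive on the violation set. This property characterizes the rational monoidal cuts:

**Lemma 2.6.** *Let $f$ be rational. If all members of a pigeonhole family $(\ell_j)_{j\in D}$ are positive on $C(f,P)$, then $f\le0$ is a monoidal cut of $P$. It needs at most as many distinct rows as the family has distinct members.*

*Proof.* If $C(f,P)=\emptyset$, use $f\le0$ as the only row. Otherwise, Lemma 2.5 (i) gives $w_j\ge0$ such that $f(x)\le w_j\ell_j(x_I)$ is valid for $P$, and necessarily $w_j>0$. Choose equal multipliers for equal members. Write $f(x)=c^\top x-c_0$ and $\ell_j$ in the form (6). The rows then read

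$$\sum_{\nu\in I}(c_\nu+w_jm^\nu_j)\,x_\nu+\sum_{\nu\in J}c_\nu x_\nu\le c_0+w_j\kappa_j.$$

The sum of the family is a constant smaller than $k$, and it is positive on $C(f,P)$. Thus, $\sum_jm^\nu_j=0$ and $0<\sum_j\kappa_j\le k-1$. By Lemma 2.2, Inequality (4) is $c^\top x\le c_0$. □

In other words, rounding the inequalities $\ell_j>0$ to $\ell_j\ge1$ gives an infeasible linear system. This is a mixed-integer counterpart of the verification cuts that Dey and Pokutta [12] introduced for pure integer programs.

## 3 Ternary Variables

Example (1) is solved by a single monoidal cut. Take the rows $-x_1+s\le0$, $-x_2+s\le0$, $x_1+x_2+s\le2$ and $w=(1,1,1)$. By Lemma 2.2, Inequality (4) is $s\le0$.

The general case rests on the fact that each face of the cube $[0,2]^I$ has exactly one integer point in its relative interior.

**Theorem 3.1.** *Let $P\subseteq\mathbb{R}^V_+$ be a rational polytope on which $x_\nu\le2$ holds for all $\nu\in I$. Then $P_I$ is obtained by $p$ rounds of monoidal cuts. Each cut can be chosen such that it has at most $p+1$ distinct rows and a pigeonhole family with at most $p+1$ distinct members.*

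*Proof.* Since $P_I$ is a rational polytope, it suffices to derive a single rational inequality $f\le0$ that is valid for $P_I$. We show by induction on $d$ that $d$ rounds yield a polytope whose violation set meets no face of $[0,2]^I$ of dimension at most $d$. This holds for $d=0$, because the vertices of the cube are integral. The case $d=p$ is the assertion.

Let $Q$ be the polytope after $d-1$ rounds, and let $F$ be a face of dimension $d$. Let $S\subseteq I$ be the coordinates that are free on $F$, and let $S_0$ and $S_2$ be those fixed to $0$ and $2$, respectively. Define

$$\varphi(x):=\sum_{\nu\in S_0}x_\nu+\sum_{\nu\in S_2}(2-x_\nu),\qquad Q_F:=Q\cap\{\varphi=0\}.$$

Assume that $C:=C(f,Q_F)$ is nonempty, since otherwise $F$ needs no cut. By induction, $C\subseteq\operatorname{relint}F$.

The center of $F$ is integral, so $f\le0$ on $\{x\in Q_F:x_\nu=1\ \forall\,\nu\in S\}$. By Lemma 2.5 (ii) and scaling, there is $\pi\in\mathbb{Z}^S$ such that

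$$\ell_0(z):=\sum_{\nu\in S}\pi_\nu(z_\nu-1)$$

is positive on $C$. Form the family consisting of $\ell_0$ and, for each $\nu\in S$,

$$\pi_\nu\text{ copies of }2-z_\nu\ \text{ if }\pi_\nu>0,\qquad|\pi_\nu|\text{ copies of }z_\nu\ \text{ if }\pi_\nu<0.$$

It has $\|\pi\|_1+1$ members, and their sum is the constant $\|\pi\|_1$. Hence, it is a pigeonhole family with at most $d+1$ distinct members. All members are positive on $C$.

We now lift from $Q_F$ to $Q$. For each member $\ell$, we have $f\le0$ on $Q\cap\{\ell(x_I)\le0\}\cap\{\varphi\le0\}$. Lemma 2.5 (i) gives $N\ge0$ with $f\le N\varphi$ on $Q\cap\{\ell(x_I)\le0\}$. Since $\varphi\ge0$ on $Q$, one rational $N$ works for all members. Thus, all members are positive on $C(f-N\varphi,Q)$. By Lemma 2.6, $f\le N\varphi$ is a monoidal cut of $Q$.

This cut removes all points of $Q_F$ with $f>0$. Adding one such cut for each face of dimension $d$ completes round $d$. □

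The bound $p$ equals the one for lift-and-project cuts with binary variables, see Balas et al. [2]. It cannot be improved, as we show with an example of the type used by Cornuéjols and Li [8] for split cuts.

**Proposition 3.2.** *Let $z$ be the vector of integer variables in*

$$P=\Big\{(z,s)\in[0,1]^p\times\mathbb{R}_+:s\le\sum_{\nu=1}^p\min\{z_\nu,1-z_\nu\}\Big\}.$$

*Then the valid inequality $s\le0$ requires $p$ rounds of monoidal cuts.*

*Proof.* We have $P_I=[0,1]^p\times\{0\}$. Denote the center of a face $F$ of $[0,1]^p$ by $z^F$. We claim that after $r$ rounds there is $\varepsilon>0$ such that the current polytope contains $(z^F,\varepsilon)$ whenever $\dim F>r$. This is clear for $r=0$, and the case $r=p-1$ proves the assertion.

Suppose that the claim holds for $r$. Let $\dim F>r+1$, and consider a cut of the next round together with its pigeonhole family from Lemma 2.3. Some member satisfies $\ell(z^F)<1$. Then either $\ell(z^F)\le0$ or $\ell(z^F)=\frac12$. In the latter case, $\ell$ has a nonzero coefficient at a free coordinate $\nu$ of $F$, so it is nonpositive at one of the points $z^F\pm\frac12e_\nu$. These points are centers of facets of $F$.

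In both cases, there is $z\in F$ with $\ell(z)\le0$ such that $(z,\varepsilon)$ lies in the current polytope. By (5), this point satisfies the cut. So does $(2z^F-z,0)\in P_I$, and therefore also the midpoint $(z^F,\varepsilon/2)$. □

## 4 Relation to the Fine Interior

We now drop the restriction on the ranges. For a nonempty polytope $F\subseteq\mathbb{R}^I$ with integral vertices, let $L(F)$ be the set of integral functions that are positive on $\operatorname{relint}F$. The *Fine interior* of $F$ is

$$\operatorname{FI}(F):=\{z\in\mathbb{R}^I:\ell(z)\ge1\ \ \forall\,\ell\in L(F)\}.$$

For full-dimensional $F$, this is the usual definition from the theory of toric hypersurfaces, see Batyrev [4]. Otherwise, the functions $1\pm\ell$, with $\ell$ integral and zero on $F$, confine $\operatorname{FI}(F)$ to the affine hull of $F$. One then obtains the Fine interior with respect to the integer points of that affine hull.

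**Lemma 4.1.** *The set $L(F)$ contains a pigeonhole family if and only if $\operatorname{FI}(F)=\emptyset$.*

*Proof.* At a point of $\operatorname{FI}(F)$, any $k$ functions of $L(F)$ sum to at least $k$. Conversely, let $\operatorname{FI}(F)=\emptyset$. Since $L(F)$ contains $N\pm z_\nu$ for large integers $N$, compactness gives a finite infeasible subsystem $\ell_1\ge1,\dots,\ell_r\ge1$. By the Farkas lemma, there are $\lambda_i\in\mathbb{Z}_+$ such that $\sum_i\lambda_i\ell_i$ is a constant smaller than $\sum_i\lambda_i$. Take $\lambda_i$ copies of $\ell_i$. □

Let $f\le0$ be valid for $P_I$. Its *tight polytope* is

$$Z:=\operatorname{conv}\{x_I:x\in P,\ x_I\in\mathbb{Z}^I,\ f(x)=0\}.$$

A face of $Z$, possibly $Z$ itself, is *critical* if it meets $C(f,P)$.

The next lemma applies to general disjunctions. An *$r$-term disjunctive cut* of a polytope $Q$ is an inequality that holds for all $x\in Q$ with $x_I\in K_1\cup\dots\cup K_r$, where the terms $K_j\subseteq\mathbb{R}^I$ are convex sets covering $\mathbb{Z}^I$. By (5), a monoidal cut is a disjunctive cut with terms $\{\ell_j\le0\}$.

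**Lemma 4.2** (cf. Jörg [16], Del Pia [10])**.** *Let $F$ be a critical face. Then $\operatorname{relint}F$ contains no integer point. If $f\le0$ becomes valid after successively adding finitely many disjunctive cuts, then all terms of one of these cuts are disjoint from $\operatorname{relint}F$.*

*Proof.* Let $Q\supseteq P_I$ be a polytope with a point $\bar z\in C(f,Q)\cap F$. Every point of $F$ is the projection of a point of $Q$ with $f=0$. Every point of $\operatorname{relint}F$ is a convex combination of $\bar z$, with positive weight, and a point of $F$. Hence, $\operatorname{relint}F\subseteq C(f,Q)$. For $Q=P$, this gives the first assertion.

Now add the cuts one at a time. If a term of the next cut contains some $z\in\operatorname{relint}F$, then a point $x\in Q$ with $x_I=z$ and $f(x)>0$ survives. The violation set therefore still meets $F$. This cannot happen for every cut, since the final violation set is empty. □

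**Theorem 4.3.** *Let $P\subseteq\mathbb{R}^V_+$ be a rational polytope. A rational inequality $f\le0$ that is valid for $P_I$ is derivable by monoidal cuts if and only if all its critical faces have empty Fine interior.*

*Proof.* Necessity follows from Lemmas 4.1 and 4.2. For sufficiency, we use induction on $\dim Z$, as in [16] and [10].

Let $Z=\emptyset$, so that $f<0$ on $P_I$. This case follows from convergence in the limit [19], and we include the argument. Put $Q_0:=P$ and

$$Q_{t+1}:=\bigcap_{\nu\in I,\ \kappa\in\mathbb{Z}}\operatorname{conv}\big(Q_t\setminus\{\kappa<x_\nu<\kappa+1\}\big).$$

Only finitely many of these sets differ from $Q_t$. By Lemma 2.6 with the families $(z_\nu-\kappa,\ \kappa+1-z_\nu)$, each step is a round of monoidal cuts.

Suppose that an extreme point $\bar x$ of $Q_\infty:=\bigcap_tQ_t$ lies in one of the open strips $U$. Then $\bar x$ is not in the compact set $\operatorname{conv}(Q_\infty\setminus U)$, so some open halfspace contains this set but not $\bar x$. By compactness, the halfspace contains $Q_t\setminus U$ for large $t$. This contradicts $\bar x\in Q_{t+1}$. Hence, $Q_\infty=P_I$, and compactness gives $f<0$ on $Q_t$ for some $t$.

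Now let $Z\ne\emptyset$. We claim that for every $\ell\in L(Z)$, finitely many rounds yield a polytope $Q$ with $\ell>0$ on $C(f,Q)$. There are finitely many integer points $z$ in the projection of $P$. For each of them, put

$$\mu(z):=\max\{f(x):x\in P,\ x_I=z\}\le0.$$

If $\mu(z)=0$, then $z\in Z$ and $\ell(z)\ge0$. Choose a rational $\varepsilon>0$ such that $\mu(z)<\varepsilon\ell(z)$ whenever $\mu(z)<0$. Then $f(x)\le\varepsilon\ell(x_I)$ is valid for $P_I$. Its tight polytope is $Z\cap\{\ell=0\}$, which is empty or a proper face of $Z$. On this set, the violation sets of the two inequalities coincide. Thus, the critical faces of the new inequality are also critical for $f\le0$. By induction, the new inequality is derivable, which proves the claim.

If $Z$ is critical, then $L(Z)$ contains a pigeonhole family by Lemma 4.1. Apply the claim to all its members in parallel. By Lemma 2.6, $f\le0$ is a monoidal cut of the resulting polytope.

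If $Z$ is not critical, choose a rational $\bar z\in\operatorname{relint}Z$. Then $f\le0$ on $P\cap\{x_I=\bar z\}$. By Lemma 2.5 (ii), there are $\lambda>0$ and an integral function $\ell$ with $\ell(\bar z)=0$ and $f(x)\le\lambda\ell(x_I)$ on $P$. Thus, $\ell$ is positive on $C(f,P)$ and nonnegative on $Z$. Since it vanishes at $\bar z$, it vanishes on $Z$, so $1-\ell\in L(Z)$. Apply the claim to $1-\ell$, and then Lemma 2.6 to the family $(\ell,1-\ell)$. □

For lattice segments and polygons, the Fine interior is the convex hull of the integer points in the relative interior, see [4, Remark 1.4]. A vertex is never critical. By Lemma 4.2, it follows that

$$\text{critical faces of dimension at most two have empty Fine interior.}\tag{7}$$

We can now answer the question of the introduction for all ranges.

**Theorem 4.4.** *Let $b\in\mathbb{Z}^I$ with $b\ge1$. The following statements are equivalent.*

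*(i) For every rational polytope $P\subseteq\mathbb{R}^V_+$ on which $x_I\le b$ holds, with any number of continuous variables, $P_I$ is obtained by finitely many rounds of monoidal cuts.*

*(ii) We have $b_\nu\le2$ for all $\nu\in I$, or $b_\nu\ge2$ for at most two $\nu\in I$.*

*Proof.* Assume (ii). The first alternative is covered by Theorem 3.1. For the second, let $F$ be a critical face of a rational valid inequality. If a coordinate $z_\nu$ with $b_\nu=1$ is not constant on $F$, then $(z_\nu,1-z_\nu)$ is a pigeonhole family in $L(F)$. Otherwise, $\dim F\le2$ and (7) applies. In both cases $\operatorname{FI}(F)=\emptyset$, and Theorem 4.3 gives (i).

If (ii) fails, we may assume that $b_1,b_2\ge2$ and $b_3\ge3$. Fix all other integer variables to zero, and abbreviate

$$y_1:=x_1-1,\qquad y_2:=x_2-1,\qquad y_3:=2x_3-x_1-x_2-1.$$

With a continuous variable $s$, define $P$ by

$$|y_i|\le s\le1\qquad(i=1,2,3).$$

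Since $y_1+y_2+y_3=2x_3-3$, we have $x_1,x_2\in[0,2]$ and $x_3\in[0,3]$ on $P$. If $x$ is integral, then $y$ is an integer vector with odd sum. Hence, $s\ge1$ is valid for $P_I$.

Every $y\in\{\pm1\}^3$ corresponds to an integral $x$. The tight polytope of $s\ge1$ is therefore the parallelepiped $Z$ given by $y\in[-1,1]^3$. It is critical, because its center $\bar z=(1,1,\frac32)$ admits $s=0$.

Let $\ell\in L(Z)$ have coefficients $\pi_1,\pi_2,\pi_3$ at $x_1,x_2,x_3$. On $Z$,

$$\ell=\ell(\bar z)+\Big(\pi_1+\frac{\pi_3}2\Big)y_1+\Big(\pi_2+\frac{\pi_3}2\Big)y_2+\frac{\pi_3}2\,y_3.$$

If $\pi_3$ is even, then $\ell(\bar z)$ is a positive integer. If $\pi_3$ is odd, the three coefficients have absolute value at least $\frac12$, and $\ell\ge0$ on $Z$ forces $\ell(\bar z)\ge\frac32$. Thus, $\bar z\in\operatorname{FI}(Z)$, and $s\ge1$ is not derivable by Theorem 4.3. □

For three integer variables, the obstructions form a finite list. Batyrev et al. [5, Appendix B] showed that, up to affine unimodular equivalence, exactly nine three-dimensional lattice polytopes have no interior integer point but a nonempty Fine interior.

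**Corollary 4.5.** *Let $p=3$, and let $f\le0$ be rational and valid for $P_I$, but not for the rational polytope $P$. Then $f\le0$ is derivable if and only if its tight polytope is not equivalent to one of these nine polytopes.*

*Proof.* By Theorem 4.3 and (7), the inequality is not derivable exactly if $Z$ is three-dimensional, critical, and has nonempty Fine interior. A three-dimensional $Z$ is always critical: take $x\in P$ with $f(x)=0$ and $x_I\in\operatorname{int}Z$, and move it slightly towards a point of $P$ with $f>0$. By Lemma 4.2, such a $Z$ has no interior integer point. □

## 5 The Number of Terms

We finally compare monoidal cuts with arbitrary disjunctive cuts. For an integer $b\ge1$, consider all rational polytopes with $p$ integer variables bounded by $0\le x_\nu\le b$. Let $\tau(p,b)$ be the least $r$ such that each of their mixed-integer hulls is obtained by successively adding finitely many disjunctive cuts with at most $r$ terms. It is known that $\tau(p,1)=2$, see [2, 18], and that $\tau(p,b)\le2^p$ for all $b$, see [16, Theorem 2].

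**Lemma 5.1.** *Let $Z\subseteq[0,b]^p$ be a full-dimensional lattice polytope without interior integer points. Let $X\subseteq Z\cap\mathbb{Z}^p$, and suppose that each proper face of $Z$ contains at most $q$ points of $X$. Then $\tau(p,b)\ge|X|/q$.*

*Proof.* Let $g_i\ge0$ be rational facet inequalities describing $Z$, and consider

$$P=\{(z,s):0\le s\le g_i(z)\ \ \forall\,i\}.\tag{8}$$

Then $s\le0$ is valid for $P_I$, and its tight polytope $Z$ is critical. By Lemma 4.2, every finite derivation uses a disjunction whose terms avoid $\operatorname{int}Z$. Each term is convex, so its intersection with $Z$ lies in a proper face. Since the terms cover $X$, there are at least $|X|/q$ of them. □

For $b=3$, we construct $Z$ from a special matching.

**Theorem 5.2** (Perezhogin [20], see also Filmus et al. [14])**.** *For $p\ge7$, the graph of the $p$-cube has a perfect matching such that no face of dimension $2,\dots,p-1$ has a vertex set that is a union of matching edges.*

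**Theorem 5.3.** *We have $\tau(p,2)=p+1$ for all $p\ge1$. For $b\ge3$ and $p\ge7$, we have $2^{p-1}\le\tau(p,b)\le2^p$.*

*Proof.* Theorem 3.1 gives $\tau(p,2)\le p+1$. For the converse, take

$$Z=\Big\{z\in[0,2]^p:\sum_\nu z_\nu\le p\Big\},\qquad X=\{\mathbf 1,\ \mathbf 1-e_1,\dots,\mathbf 1-e_p\}.$$

The vertices of $Z$ are integral, and the only interior integer point $\mathbf 1$ of the cube lies on the boundary of $Z$. The midpoint of any two points of $X$ lies in $\operatorname{int}Z$. Hence, Lemma 5.1 applies with $q=1$.

It remains to prove $\tau(p,3)\ge2^{p-1}$. We use the coordinates $y=2z-3\cdot\mathbf 1$, in which the integer points of $[0,3]^p$ become $\{\pm1,\pm3\}^p$. Let $X=\{\pm1\}^p$, and fix a matching on $X$ as in Theorem 5.2. Call $\sigma\in X$ *even* if it has an even number of negative entries. Each matching edge has exactly one even end $\sigma$, and we denote its direction by $\nu(\sigma)$. Extend each edge beyond its even end by defining

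$$v(\sigma):=\sigma+2\sigma_{\nu(\sigma)}e_{\nu(\sigma)},\qquad Z:=\operatorname{conv}\big(X\cup\{v(\sigma):\sigma\text{ even}\}\big).$$

We first show that $Z$ has no interior lattice point. Such a point would belong to $X$. For an even $\sigma$, let $a$ arise from $\sigma$ by setting entry $\nu(\sigma)$ to zero. Then $a^\top y\le p-1$ holds on $X$ and at $v(\sigma)$. Every other even $\sigma'$ differs from $\sigma$ in at least two entries, so

$$a^\top v(\sigma')\le a^\top\sigma'+2\le(p-3)+2=p-1.$$

Thus, $a^\top y\le p-1$ is valid for $Z$, and it is tight at both ends of the matching edge of $\sigma$. Since the matching is perfect, all of $X$ lies on the boundary of $Z$.

Next, consider a proper face of $Z$ that meets $X$, and let it be the set of maximizers of $a^\top y$, where $a\ne0$. Its points in $X$ are the maximizers of $a^\top y$ over $X$. They form the vertex set $E$ of a proper face of $[-1,1]^p$, whose free coordinates are those with $a_\nu=0$. For every even $\sigma\in E$,

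$$a^\top\sigma\ge a^\top v(\sigma)=a^\top\sigma+2\,|a_{\nu(\sigma)}|.$$

Hence, $a_{\nu(\sigma)}=0$, and the matching edge of $\sigma$ lies in $E$. If $|E|\ge2$, then half of the points of $E$ are even, so $E$ is a union of matching edges. Theorem 5.2 now gives $|E|\le2$, and Lemma 5.1 applies with $q=2$. □

**Remark 5.4.** The repetition of rows in Theorem 3.1 cannot be avoided. Let $p\ge2$ and $\pi=(1,1,2,4,\dots,2^{p-2})$. In the coordinates $y=z-\mathbf 1$, consider (8) for

$$Z=\operatorname{conv}\{y\in\{-1,0,1\}^p:\pi^\top y\ge0\}.$$

By Lemma 4.2, every derivation of $s\le0$ uses a cut whose pigeonhole family lies in $L(Z)$. Some member vanishes at $y=0$. The points $\pm(e_\nu-e_1-\dots-e_{\nu-1})$, $\nu\ge2$, lie in $Z$ and span $\{\pi^\top y=0\}$, so this member is a positive integer multiple of $\pi^\top y$. At $y=\mathbf 1$, it is at least $2^{p-1}$ and all other members are nonnegative. The cut therefore has more than $2^{p-1}$ rows when repetitions are counted. Repeated rows need not be listed, however, since they enter the sum in (2) only as integer weights.

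Theorem 3.1 bounds the number of rounds, but its proof uses up to $3^p-2^p$ cuts per inequality. Whether these cuts are useful in computations with ternary variables remains to be tested. We also leave open the exact value of $\tau(p,3)$.
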